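# Intermittent Status Updating Without Energy Forecasts: An Asymptotically Sharp (ln n)/e Prophet Inequality for I.I.D. Charge Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** An intermittently powered node needs several charge cycles to sense, process and deliver an update. After every recharge it either continues or starts over. We ask how much it loses by not knowing future energy arrivals. Cycle lengths are i.i.d. with an arbitrary known law of finite mean, each cycle powers one operation, and deliveries are acknowledged. The benchmark knows all cycle lengths in advance (but not the channel erasures), has unlimited data buffers, and is tuned to a deadline $w$.

We construct one causal, single-buffer threshold rule that serves all $w$ at once. When an update takes exactly $n$ operations, its rate of timely deliveries is within a factor $(\ln n)/e+2$ of the benchmark. The fraction of time that its age of information (AoI) is at most $w$ is within a factor $(\ln n)/e+4$. We give corresponding bounds for a random number of operations, including retransmissions over an erasure channel. Conversely, for either measure there are cycle laws on which every causal policy loses $(\ln n-\ln\ln n)/e-O(1)$, even if it knows $w$. Finally, suppose that updates take exactly $n$ operations, the law is fixed and nonlattice, and the known deadline is a fixed feasible fraction, below one, of the mean execution time. Then the loss in timely deliveries is asymptotically at most 2.

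## I. Introduction

Age of information (AoI) is the time elapsed since the freshest update held by a receiver was sampled [1], [2]. In a batteryless node, much of this time is spent in power outages between the operations that make up an update.

Ozel [3] and Ozel and Rafiee [4] formulated the resulting choice between forward progress and a fresh start as *intermittent status updating*. They proved that discarding packets above an age threshold minimizes average peak AoI; in [4], this is for an erasure channel with feedback. Their sensing/computing (S/C) phase is a single step, although [4] notes that it may stand for many charge cycles. We resolve this phase into its cycles and allow discarding between any two of them, as runtimes with data expiration do [5].

This makes the difference between offline and online knowledge of energy acute. An offline scheduler can place an entire update inside a short burst of arrivals. An online node learns of the burst only after it should have started. Average peak AoI does not reveal this difficulty: with $n$ operations per update, never discarding is already within a factor 2 of the offline optimum. Yet the same policy can lose a factor close to $n$ in deliveries that meet a deadline, for example when all $n-1$ intervening cycles must be unusually short. Such rare updates matter. If $M$ independent stationary nodes report on one process, the receiver's age is set by the level that each node reaches a fraction of about $1/M$ of the time.

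Earlier work on multi-cycle execution includes average AoI analysis with checkpoints [6], offline scheduling for a given harvesting profile [7], and Markov decision formulations of task scheduling [8]. We know of no earlier tight comparison of causal and offline scheduling in the present model. Classical prophet inequalities [9] do not apply, because candidate updates overlap and their values are revealed only as energy is spent on them.

We determine the worst-case value of a perfect energy forecast for $n$-operation updates and i.i.d. cycles. It is $(1+o(1))(\ln n)/e$, both for timely deliveries and for the distribution function of AoI. The upper bounds (Theorems 1 and 2) come from one threshold rule that needs neither the deadline nor the erasure probability. The lower bound (Theorem 3) holds even for causal policies that know the deadline and have unlimited buffers.

Several ingredients have precedents. Keeping a fixed quota of runs at each stage is the idea of successive halving [10], and our treatment of interleaved updates follows restart theory [11]. Lemma 2 combines a correlation argument of the kind used for scan statistics [12], [13] with Shearer's recursion [14]. It may be implicit in that literature. The contribution here is the induction that turns it into a causal rule, together with the matching converse.

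Section II gives the model. Section III presents the rule and its guarantees, and Section IV proves the converse. Section V treats a single known deadline, and Section VI concludes.

## II. The Model

The node is powered at epochs $T_1<T_2<\cdots$. The *gaps* $X_t=T_{t+1}-T_t$ are i.i.d. copies of a positive random variable $X$ with mean $\mu<\infty$. Put $\Sigma_k=X_1+\dots+X_k$. Each epoch powers at most one operation, and unused energy is lost. The gaps do not depend on the operations chosen. For Poisson energy and operations of duration $D$, the gap is $D$ plus an exponential recharge time.

Update $j$ needs $N_j$ operations. The first takes the sample and the last delivers it. The $N_j$ are i.i.d. copies of $N$, independent of the gaps, with $\mathbb E[\ln N]<\infty$. All that the node learns about $N_j$ is whether each operation has delivered the update. We fix a known integer $n\ge1$ with $N\ge n$. For $n-1$ S/C operations followed by transmissions with erasure probability $p_e$, the variable $N$ is $n-1$ plus a geometric variable with mean $1/(1-p_e)$.

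The system time $S$ of a delivered update is the time between its first and last epochs. A constant final transmission delay would only shift the deadlines, so we omit it. The age $\Delta(t)$ is $t$ minus the latest sampling time among delivered updates, and is infinite before the first delivery. For $w>0$, define

$$
R(w)=\limsup_{L\to\infty}\frac1L\,\mathbb E\big[\#\{\text{deliveries at epochs }1,\dots,L\text{ with }S\le w\}\big],
$$

$$
A(w)=\limsup_{L\to\infty}\frac1{L\mu}\,\mathbb E\int_{T_1}^{T_{L+1}}\mathbf 1\{\Delta(t)\le w\}\,dt .
$$

Thus $R(w)$ is the timely throughput per recharge, and $A(w)$ is the fraction of time that AoI is at most $w$.

Policies may randomize, skip epochs and interleave any number of updates. A **causal** policy sees past gaps and acknowledgments. A **clairvoyant** policy also sees all future gaps. We write $R^*(w)$ and $A^*(w)$ for the suprema over clairvoyant policies, taken separately for each $w$.

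## III. One Threshold Rule for All Deadlines

Define

$$
c_k=\frac{(k-1)^{k-1}}{k^k},\qquad s_k=c_k+\frac{1-kc_k}{\max(k,n)},\qquad \Gamma_n=\sum_{k=1}^n s_k, \tag{1}
$$

with $c_1=1$. The sequence $s_k$ decreases strictly from $s_1=1$. It equals $\frac1n+(1-\frac kn)c_k$ for $k\le n$, and $\frac1k$ for $k\ge n$. For $k\ge2$ we have $\frac1{ek}\le c_k\le\frac1{e(k-1)}$. Since $\sum_{k=2}^n\frac{1-k/n}{k-1}\le\ln n$,

$$
\Gamma_n\le 2+\frac{\ln n}{e}. \tag{2}
$$

The rule lets a fraction $s_k$ of started updates reach operation $k$, always discarding the oldest. Formally, set

$$
F_1(x)=\mathbf 1\{x\ge0\},\qquad F_{k+1}(x)=\min\{s_{k+1},\ \mathbb E F_k(x-X)\}. \tag{3}
$$

Let $W_{k+1}$ be the smallest $x$ with $\mathbb EF_k(x-X)\ge s_{k+1}$.

**Quota rule.** Suppose the buffered update has had $k$ operations when an epoch arrives. Continue it if its age is below $W_{k+1}$. If its age is above $W_{k+1}$, discard it and use this epoch to start a new update. Break ties at random so that the quota $s_{k+1}$ is met exactly. After a delivery, start a new update at the next epoch.

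By construction, $F_k(x)$ is the probability, given $N\ge k$, that an update receives its $k$th operation at age at most $x$. The thresholds depend only on $n$ and the law of $X$.

### A. Timely Deliveries

**Theorem 1.** *In the model of Section II, the quota rule satisfies $R(w)\ge R^*(w)/h$ for every $w>0$, where*

$$
h=\sum_{k\ge1}s_k\Pr(N\ge k)\ \le\ 2+\frac{\ln n}{e}+\mathbb E\Big[\ln\frac Nn\Big].
$$

*If $N=n$, then $h=\Gamma_n$.*

For the erasure channel, the last term is at most $\ln\big(1+\frac{p_e}{n(1-p_e)}\big)$. Without erasures, $h<3.7$ for $n=100$ and $h<4.6$ for $n=1000$. Choosing $n=1$ gives a rule that needs no knowledge of $N$.

For the proof, extend the gaps to a two-sided i.i.d. sequence. Let $M_i^k=X_i+\dots+X_{i+k-2}$ be the span of the $k$ epochs starting at $i$, and put

$$
u(j,k,x)=\Pr\Big(\min_{1\le i\le j}M_i^k\le x\Big),\qquad
d(j,k,x)=\Pr\big(M_1^k\le x;\ M_2^k,\dots,M_j^k>x\big).
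$$

Clearly $d$ is nonincreasing in $j$. By stationarity, with $u(0,k,x)=0$,

$$
u(j,k,x)-u(j-1,k,x)=d(j,k,x). \tag{4}
$$

Abbreviate $u_k(x)=u(k,k,x)$ and $d_k(x)=d(k,k,x)$.

**Lemma 1.** *Under any clairvoyant policy, the expected number of deliveries with $S\le w$ in the first $L$ epochs is at most $L\beta(w)$, where $\beta(w)=\mathbb E[u_N(w)/N]$.*

**Proof:** Let $K_t$ be the largest size of a block of consecutive epochs that contains $t$ and spans at most $w$. Then $\Pr(K_t\ge k)=u_k(w)$. With $\varphi(J)=\mathbb E[N^{-1};N\le J]$, this gives $\mathbb E\varphi(K_t)=\beta(w)$.

Write $\pi=\Pr(N\le J)$. Cauchy–Schwarz gives $\varphi(J)\,\mathbb E[N;N\le J]\ge\pi^2$, and clearly $J\varphi(J)\ge\pi$. Hence

$$
\varphi(J)\,\mathbb E\min(N,J)\ \ge\ \pi^2+\pi(1-\pi)=\Pr(N\le J). \tag{5}
$$

Consider the $j$th started update. Condition on the gaps, the policy's randomness, and all $N_i$ with $i\ne j$. Run the policy as though update $j$ were never acknowledged, extending the policy arbitrarily to impossible histories. Among the first $L$ epochs, let $t_1<\dots<t_J$ be those given to this update within time $w$ of its start. Take $J=0$ if it is never started. These epochs do not depend on $N_j$, and each has $K_{t_i}\ge J$.

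The real execution agrees with this one through the $N_j$th operation of the update. So the update is counted exactly when $N_j\le J$, and it always uses $t_1,\dots,t_{\min(N_j,J)}$. By (5) and the monotonicity of $\varphi$,

$$
\Pr(\text{update } j\text{ is counted})\le\mathbb E\sum_{t\le L\text{ used by }j}\varphi(K_t).
$$

Now sum over $j$, noting that each epoch is used at most once. ∎

Stationarity alone gives $d_k\le1/k$. Independence improves this by a factor that tends to $e$.

**Lemma 2.** *For all $k$ and $x$, $d_k(x)\le c_k$.*

**Proof:** We may assume $k\ge2$ and $d_k(x)>0$. Let $v_L=\Pr(M_1^k,\dots,M_L^k>x)$. Harris' inequality [15] states that increasing events of independent random variables are positively correlated. In particular, $v_L\ge v_1^L>0$. For $L>k$,

$$
v_{L-1}-v_L=\Pr\big(M_1^k\le x;\ M_2^k,\dots,M_L^k>x\big).
$$

Condition on $X_1,\dots,X_{k-1}$, which determine $M_1^k$. The events $\{M_2^k,\dots,M_k^k>x\}$ and $\{M_{k+1}^k,\dots,M_L^k>x\}$ are increasing in the remaining gaps. The second does not involve the conditioned gaps and has probability $v_{L-k}$. Harris' inequality therefore gives

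$$
v_{L-1}-v_L\ge d_k(x)\,v_{L-k}.
$$

With $r_L=v_L/v_{L-1}\in(0,1]$, this reads $d_k(x)\le(1-r_L)\,r_{L-1}\cdots r_{L-k+1}$. Let $L\to\infty$ along a subsequence on which $r_L$ tends to $r=\limsup r_L$. We get $d_k(x)\le(1-r)r^{k-1}\le c_k$. ∎

**Proof of Theorem 1:** Fix $l\ge n$. We show that $F_l\ge u_l/l$. For $1\le k\le l$, define

$$
g_k(x)=\frac{u_k(x)+(l-k)\,d_k(x)}{l}.
$$

Then $g_1=F_1$ and $g_l=u_l/l$. We check that $g_k$ respects both terms of the minimum in (3).

First, by Lemma 2, $kc_k\le1$ and $l\ge\max(k,n)$,

$$
g_k(x)\le c_k+\frac{1-kc_k}{l}\le s_k. \tag{6}
$$

Second, each of $M_1^{k+1},\dots,M_k^{k+1}$ contains $X_k$. Deleting $X_k$ from these sums leaves a vector that is independent of $X_k$ and distributed as $(M_1^k,\dots,M_k^k)$. Thus

$$
\mathbb Eu_k(x-X)=u(k,k+1,x),\qquad \mathbb Ed_k(x-X)=d(k,k+1,x)\ge d_{k+1}(x).
$$

For $k<l$, (4) now gives

$$
\mathbb Eg_k(x-X)\ \ge\ \frac{u(k,k+1,x)+(l-k)\,d_{k+1}(x)}{l}=g_{k+1}(x). \tag{7}
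$$

By (3), (6), (7) and induction, $F_k\ge g_k$ for all $k\le l$. In particular, $F_l\ge u_l/l$.

A started update is therefore delivered with $S\le w$ with probability

$$
q(w)=\sum_{l\ge n}\Pr(N=l)F_l(w)\ \ge\ \beta(w). \tag{8}
$$

Each update, together with the gaps that follow its operations, forms an i.i.d. cycle of $h$ epochs on average. The renewal-reward theorem gives $R(w)=q(w)/h$, and Lemma 1 gives $R^*(w)\le\beta(w)$. Finally, $h=\Gamma_n+\mathbb E\sum_{k=n+1}^N\frac1k$, so the bound on $h$ follows from (2). ∎

Integrating over $w$ shows that the factor $h$ also holds when a delivery earns any nonnegative nonincreasing function of its system time.

### B. The Distribution of AoI

**Theorem 2.** *In the model of Section II, the quota rule satisfies, for every $w>0$,*

$$
A(w)\ge\frac{A^*(w)}{h\,(1+2/\Gamma_n)}.
$$

*If $N=n$, the denominator is $\Gamma_n+2\le4+(\ln n)/e$.*

**Proof:** For one update under the quota rule, put

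$$
a(x)=\mathbb E[(x-S)^+;\text{ delivered}]=\int_0^xq(v)\,dv .
$$

This function is convex, with $a(0)=0$. Write $a=a(w)$ and $\mu_w=\mathbb E\min(X,w)$.

Under any policy, a delivery keeps the age at most $w$ for a time $(w-S)^+$, and these intervals may overlap. There are at most $L/n$ deliveries in $L$ epochs. Also, the age is at least the time since the last epoch. With Lemma 1 and (8), these observations give

$$
\mu A^*(w)\le\min\{a,\ w/n,\ \mu_w\}. \tag{9}
$$

We may thus assume $a>0$.

Under the quota rule, the time $Y$ from one delivery to the next is independent of the past. Let $\psi(x)=\mathbb E\min(x,Y)$, which is concave with $\psi(0)=0$. Then

$$
\mu A(w)=\frac1h\,\mathbb E\big[\psi((w-S)^+);\text{ delivered}\big]\ \ge\ \frac ah\cdot\frac{\psi(w)}{w}. \tag{10}
$$

Let $Z_i$ be the time between the starts of updates $i$ and $i+1$. Put $\sigma_i=Z_1+\dots+Z_{i-1}$ and $z=\mathbb E\min(Z_1,w)$, and let $\nu$ index the first delivered update. Exchanging the gaps that follow two successive deliveries shows that $Y$ has the law of $Z_1+\dots+Z_\nu$.

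Set $V=\mathbb E\sum_{i\le\nu}(1-\sigma_i/w)^+$. The event $\{i\le\nu\}$ and the time $\sigma_i$ are independent of cycle $i$. By concavity of $x\mapsto\mathbb E\min(Z_1,x)$ and convexity of $a(\cdot)$,

$$
\psi(w)=\mathbb E\sum_{i\le\nu}\min\{Z_i,(w-\sigma_i)^+\}\ge zV,
$$

$$
w-\psi(w)=\mathbb E(w-Y)^+\le\mathbb E\sum_{i\le\nu}a\big((w-\sigma_i)^+\big)\le aV .
$$

Hence $\psi(w)/w\ge z/(a+z)$, and (10) becomes

$$
\frac1{\mu A(w)}\le h\Big(\frac1a+\frac1z\Big). \tag{11}
$$

It remains to bound $z$. Induction in (3) gives $F_k(x)\ge s_k\Pr(\Sigma_{k-1}\le x)$. Splitting $Z_1$ into its gaps then yields

$$
z\ge\sum_{k=1}^ns_kb_k,\qquad b_k=\mathbb E\min\{X_k,(w-\Sigma_{k-1})^+\}.
$$

Both $s_k$ and $b_k$ are nonincreasing, so Chebyshev's sum inequality gives $z\ge\frac{\Gamma_n}{n}\mathbb E\min(\Sigma_n,w)$. Since $(1-\Sigma_n/w)^+\le\prod_{k\le n}(1-X_k/w)^+$,

$$
\mathbb E\min(\Sigma_n,w)\ge w\big(1-(1-\mu_w/w)^n\big)\ge\tfrac12\min(n\mu_w,w).
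$$

By (9), we have both $a\ge\mu A^*(w)$ and $z\ge\frac{\Gamma_n}{2}\mu A^*(w)$. Substituting into (11) finishes the proof. ∎

## IV. The Worst Case for Causal Policies

The constants $c_k$ of Lemma 2 also govern the converse.

**Theorem 3.** *Let $N=n$, $m=n-1$ and $2\le J\le m$, and let*

$$
0<\gamma<\frac{m}{m+J}\sum_{j=2}^Jc_j .
$$

*There is a finitely supported gap law on $[\frac12,\frac32]$ such that $R^*(m)>0$ and every causal policy has $R(m)\le R^*(m)/\gamma$. The same holds for $A$, with another such law.*

Take $J=\lfloor m/\ln m\rfloor$ and use $c_j\ge1/(ej)$. Together with Section III, this shows that for $N=n$ the worst-case ratio of clairvoyant to causal performance, in either measure, lies between

$$
\frac{\ln n-\ln\ln n}{e}-O(1)\qquad\text{and}\qquad\frac{\ln n}{e}+4 .
$$

In the construction, an update is timely only if it includes a rare short gap. The size of that gap determines how much delay the update can tolerate, and a causal node must make its discarding decisions before seeing it.

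**Proof:** *The law.* Let $B>m$, $\delta=\frac12B^{-2J-2}$ and $\rho_j=1-1/j$. There are two kinds of gaps.

- An *ordinary* gap has a level $l\in\{2,\dots,J+1\}$ and length $1+\delta B^{2l}$. Given that a gap is ordinary, its level is at most $j$ with probability $\rho_j$, for $2\le j\le J$.
- A *rare* gap of type $j\in\{2,\dots,J\}$ has length $1-\delta B^{2j+1}$ and probability $\varepsilon\rho_j^{\,j-m}/z_j$.

For the measure $R$, take $z_j=1$ and the reward $f(S)=\mathbf 1\{S\le m\}$. For $A$, take $z_j=\delta B^{2j+1}$ and $f(S)=(m-S)^+$. The constants in $O(\cdot)$ below depend only on $n$, $J$ and $B$.

A sum of $m$ ordinary gaps earns nothing. Now take one rare gap of type $j$ and $m-1$ ordinary gaps. If some level exceeds $j$, the sum again earns nothing. Otherwise it earns between $(1-m/B)z_j$ and $z_j$.

*A clairvoyant policy.* Consider a rare gap of type $j$ with no other rare gap within $2n$ positions. Suppose the runs of gaps of level at most $j$ on its two sides have total length at least $m-1$. Conditionally, this has probability

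$$
\rho_j^{m-1}\big(1+(m-1)(1-\rho_j)\big)\ge\rho_j^{m-1}\,\frac mj .
$$

Execute one update on $m$ consecutive gaps drawn from these runs and the rare gap. Such updates use disjoint epochs. Since $\rho_j^{\,j-1}/j=c_j$, the reward per epoch is at least

$$
\varepsilon\,m\Big(1-\frac mB\Big)(1-O(\varepsilon))\sum_{j=2}^Jc_j. \tag{12}
$$

This bounds $R^*(m)$ from below. In the second case it bounds $\mu A^*(m)$, because each interval of length $m-S<\frac12$ ends before the next epoch.

*Causal policies.* The reward per epoch bounds $R(m)$, respectively $\mu A(m)$, from above. Give each update its own i.i.d. list of gaps, and draw the gap after its $i$th operation from position $i$ of that list. Use a separate list for skipped epochs. For a causal policy, this does not change the law of the process. The system time of an update is at least the sum of its first $m$ entries.

Fix a finite horizon and one update, and condition on all other lists and on the policy's randomness. Let $\tau$ be the number of operations the update receives. The event $\{\tau\ge i\}$ depends only on its first $i-1$ entries. Let $\Pr_0$ be the law under which all entries are ordinary, and put $y_i=\Pr_0(\tau\ge i)$. Then

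$$
\mathbb E\tau\ge(1-O(\varepsilon))\sum_{i=1}^my_i. \tag{13}
$$

Lists with two or more rare entries contribute $O(\varepsilon^2)y_1$ to the expected reward. Suppose the only rare entry has type $j$ and position $i$, and let $k=\min(i,j)$. A reward requires $\tau\ge k$. It also requires the $m-k$ ordinary entries in positions $k,\dots,m$ to have level at most $j$. These two conditions involve disjoint entries, so this case contributes at most

$$
z_j\cdot\frac{\varepsilon\rho_j^{\,j-m}}{z_j}\cdot y_k\,\rho_j^{\,m-k}\le\varepsilon y_k .
$$

Each value of $k$ arises from at most $m+J$ pairs $(i,j)$. By (13), the expected reward is at most $\varepsilon(m+J)(1+O(\varepsilon))\,\mathbb E\tau$.

Summing over updates, every causal policy earns at most $\varepsilon(m+J)(1+O(\varepsilon))$ per epoch. Compare this with (12), choosing $B$ large and then $\varepsilon$ small. ∎

## V. The Case of a Fixed Law and a Single Deadline

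The law in Theorem 3 depends on $n$. For a fixed law and one deadline proportional to the length of the update, the logarithm disappears. This case includes the Poisson energy of [3], [4].

**Theorem 4.** *Let $N=n$, let $X$ be nonlattice, and fix $\alpha$ with $\operatorname{ess\,inf}X<\alpha<\mu$. Put $w=\alpha(n-1)$. There is a slope $\xi$, depending only on $\alpha$ and the law of $X$, such that the rule that restarts as soon as the age after $k\ge1$ gaps is at least $k\xi$ satisfies*

$$
\limsup_{n\to\infty}\frac{R^*(w)}{R(w)}\le2 .
$$

The rule is the CUSUM restart used in quickest search [16]. Random-walk constants like those below are standard for scan statistics; see [17]. The new step is their comparison.

**Proof:** Let $m=n-1$. Choose $\theta>0$ so that the tilted law $Q(dx)=\kappa^{-1}e^{-\theta x}\Pr(X\in dx)$ has mean $\alpha$, where $\kappa=\mathbb Ee^{-\theta X}$. Put $L_k=\kappa^{-k}e^{-\theta\Sigma_k}$ and $\xi=-(\ln\kappa)/\theta$. The rule restarts at $\tau=\min\{k\ge1:L_k\le1\}$.

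For a product $\Pi_k$ of i.i.d. positive mean-one factors, define

$$
\Psi(\Pi)=\exp\Big(-\sum_{k\ge1}\frac{\mathbb E\min(1,\Pi_k)}{k}\Big),\qquad U_k=\mathbb E\max_{0\le j\le k}\Pi_j .
$$

Spitzer's identity [18] gives $\sum_kU_kt^k=\exp\big(\sum_{k\ge1}\frac{t^k}k\mathbb E\max(1,\Pi_k)\big)$. Here $\mathbb E\max(1,\Pi_k)=2-\mathbb E\min(1,\Pi_k)$. The increments $U_k-U_{k-1}=\mathbb E(1-\max_{1\le j\le k}\Pi_j)^+$ are nonincreasing. Multiplying by $(1-t)^2$ and letting $t\uparrow1$, we obtain

$$
\Psi(\Pi)=\lim_k\mathbb E\Big(1-\max_{1\le j\le k}\Pi_j\Big)^+=\lim_k\frac{U_k}{k}. \tag{14}
$$

Next, a change of measure gives

$$
\Pr(\Sigma_l\le x)=\kappa^le^{\theta x}\,\mathbb E_Q\big[e^{-\theta(x-\Sigma_l)};\Sigma_l\le x\big].
$$

The last expectation is $O(l^{-1/2})$ uniformly in $x$, by the Berry–Esseen theorem. For fixed $x-\alpha l$, the nonlattice local limit theorem [19] shows that it is asymptotic to $(2\pi l\theta^2\operatorname{Var}_QX)^{-1/2}$. So with $P_m=\Pr(\Sigma_m\le w)$ and fixed $k$ and $y$,

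$$
\frac{\Pr(\Sigma_{m-k}\le w-y)}{P_m}\to\kappa^{-k}e^{-\theta y}. \tag{15}
$$

Moreover, the left side is at most $C\sqrt k\,\kappa^{-k}e^{-\theta y}$ for all $1\le k\le m$ and all $y$. For $k>m/2$, this follows by bounding the expectation by 1.

*The causal rule.* We have $Q(\tau=k)\le(\mathbb E\sqrt{L_1})^k$, which decays geometrically. Decomposing by the value of $\tau$, (15) and dominated convergence give $\Pr(\tau\le m,\Sigma_m\le w)/P_m\to Q(\tau<\infty)$. Therefore

$$
\frac{R(w)}{P_m}=\frac{\Pr(\tau>m,\Sigma_m\le w)}{P_m\,\mathbb E\min(\tau,n)}\to\frac{Q(\tau=\infty)}{\mathbb E\tau}=\Psi(L)>0. \tag{16}
$$

The last equality uses the ladder formulas $\mathbb E\tau=\exp\sum_k\frac1k\Pr(L_k>1)$ and $Q(\tau=\infty)=\exp\big(-\sum_k\frac1kQ(L_k\le1)\big)$ [20, Ch. XII].

*The clairvoyant bound.* For fixed $K$, Lemma 1 and (4) give $R^*(w)\le KP_m/n+d(K+1,n,w)$. The $K+1$ windows in the last term share $X_{K+1},\dots,X_m$. Condition on the other gaps and apply (15) to get

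$$
\frac{d(K+1,n,w)}{P_m}\to\mathbb E\Big(1-\max_{1\le j\le K}\Lambda_j\Big)^+ .
$$

Here $\Lambda_j=L'_j/L_j$, with $L$ generated under $Q$ and $L'$ generated independently under the original law. This is again a product of i.i.d. mean-one factors. By (14), $\limsup R^*(w)/P_m\le\Psi(\Lambda)$.

*The comparison.* Now let $L_k$ and $L_k'$ be independent under the original law. Then

$$
\mathbb E\min(1,\Lambda_k)=1-\tfrac12\mathbb E|L_k-L_k'|,\qquad
\mathbb E\min(1,L_{2k})=1-\tfrac12\mathbb E|L_kL_k'-1| .
$$

Let $G$ have the law of $(L_k-1)/(L_k+1)$ under the measure with density $(1+L_k)/2$, and let $G'$ be an independent copy. The two subtracted terms equal $\mathbb E|G-G'|$ and $\mathbb E|G+G'|$. The classical identity

$$
\mathbb E|G+G'|-\mathbb E|G-G'|=2\int_0^\infty\big(\Pr(G>t)-\Pr(G<-t)\big)^2dt
$$

shows that $\mathbb E\min(1,\Lambda_k)\ge\mathbb E\min(1,L_{2k})$. Applying (14) to $(L_{2k})_k$ and to $L$,

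$$
\Psi(\Lambda)\le\lim_k\frac1k\,\mathbb E\max_{j\le k}L_{2j}\le\lim_k\frac1k\,\mathbb E\max_{j\le2k}L_j=2\Psi(L).
$$

Together with (16), this proves the theorem. ∎

## VI. Conclusions

For updates of $n$ operations and i.i.d. charge cycles, perfect energy forecasts improve timely throughput and the AoI distribution function by a worst-case factor of $(1+o(1))(\ln n)/e$. One single-buffer threshold rule achieves this guarantee for all deadlines at once. The same rule handles acknowledged retransmissions without knowing the erasure probability. The $\ln\ln n$ gap between our bounds remains open, as do the extensions to correlated harvesting and to nodes that store several charges.
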